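\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Model selection for Markov random fields on growing graphs\\ under a mixing condition with no rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leonardi and Severino proved that a global pseudo-likelihood criterion with penalty $c\log n$ recovers the graph of a discrete Markov random field on a fixed set of vertices, when the sample is $\psi$-mixing at a polynomial rate. We prove a finite-sample theorem for the same estimator, valid simultaneously for all sample sizes $n$ and all numbers of vertices $d$. It requires no bound on the degrees of the candidate graphs, no positivity and no mixing rate: it is enough that $\psi(\ell)<1$ at one lag $\ell$. Provided the true edges are strong enough to pay for the penalty, the estimator is strongly consistent for penalties above
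\[
\frac{\kappa\,(2\log d+\log\log n)}{|A|-1},\qquad \kappa=\ell\Bigl(\frac{1+\psi(\ell)}{1-\psi(\ell)}\Bigr)^2,
\]
where $A$ is the alphabet. For independent observations $\kappa=1$, and this threshold is the best possible, constant included, whenever $\log d=o(n)$. The result fails if $\psi$-mixing is replaced by exponentially fast $\phi$-mixing.
\end{abstract}

\section{Introduction}

Let $X^{(1)},X^{(2)},\dots$ be a stationary sequence of random vectors with coordinates in a finite alphabet $A$ and common law $\pi$. The first $d$ coordinates are recorded at times $1,\dots,n$, and the task is to recover their graph of conditional dependencies. We ask how large $d$ can be, how small the penalty can be, and how much dependence in time can be allowed when this is done by penalized pseudo-likelihood.

For independent observations this is the structure learning problem for discrete graphical models \citep{lauritzen}. Pseudo-likelihood criteria were shown to be consistent by \citet{csiszar} for a single observation on a lattice, and by \citet{pensar} and \citet{lcf} on general graphs. The last work allows infinite vertex sets and distributions that are not positive. Under degree and non-degeneracy conditions, a sample of size proportional to $\log d$ is sufficient \citep{ravikumar,bms,hamilton} and necessary \citep{santhanam}. For sparse Ising models, \citet{barber} proved the consistency in high dimension of information criteria that include a $\log d$ term. In order estimation, the minimal penalty for strong consistency is of order $\log\log n$ \citep{hannan,vanhandel}.

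For dependent observations, one line of work assumes that the data follow the Glauber dynamics of the model; see \citet{bgs} and, for recent Gaussian results, \citet{shen}. The work closest to this one is that of \citet{ls}, who assume no model for the dynamics. They maximize over all graphs $G$ the log pseudo-likelihood minus $\lambda_n\sum_v|A|^{|G(v)|}$, where $G(v)$ is the set of neighbors of $v$. Their Theorem~4 states that the maximizer is the true graph eventually almost surely if $d$ is fixed, $\lambda_n=c\log n$, and the process is $\psi$-mixing with $\psi(\ell)=O(\ell^{-1-\epsilon})$. They leave open the case of infinite vertex sets and of graphs that grow with the sample.

We keep their estimator and strengthen their theorem in three ways. First, the dimension is arbitrary. The bound in Theorem~\ref{main} is non-asymptotic, and for bounded degrees and edges of fixed strength it allows $\log d=o(n)$. Second, the mixing rate is replaced by the condition that $\psi(\ell)<1$ at a single lag, and only sets of $O(\log n)$ coordinates have to satisfy it. Third, the penalty can be lowered to the threshold displayed in the abstract, which does not involve the probabilities of the configurations. Theorem~\ref{sharp} shows that this threshold is exact for independent data, that it must grow linearly with the lag, and that $\phi$-mixing would not suffice.

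The proof in \citet{ls} applies the law of the iterated logarithm of \citet{oodaira} to finitely many configurations and then divides by their smallest conditional probability. Neither step is uniform in the dimension or in $\pi$. We work with likelihood ratios instead. The main tool, Proposition~\ref{ville}, says that the maximal inequality of \citet{ville} for products of independent likelihood ratios remains true under $\psi$-mixing, with the exponent divided by $\kappa$. Unlike standard concentration inequalities for mixing processes, such as those of \citet{samson}, it involves no sum of mixing coefficients.

Section~2 defines the graphs to be estimated. Section~3 gives the mixing condition and two deviation inequalities, which are proved in the Appendix. Section~4 contains the consistency theorem and the lower bounds.

\section{Markov random fields on growing graphs}

Let $m=|A|\ge2$, and let $V$ be $\{1,2,\dots\}$ or a finite initial segment of it. Let $X=(X_v)_{v\in V}$ have law $\pi$ on $A^V$. For finite $W\subset V$ and $v\notin W$ we write $\pi(a_W)=\P(X_W=a_W)$ and, if this is positive, $\pi(a_v|a_W)=\P(X_v=a_v\mid X_W=a_W)$. For an integer $2\le d\le|V|$, the observed window is $V_d=\{1,\dots,d\}$. Logarithms are natural unless a base is shown.

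\begin{definition}[Markov neighborhood]
A set $W\subset V_d\setminus\{v\}$ is a \emph{Markov neighborhood} of $v$ in $V_d$ if $\pi(\cdot_v|X_{V_d\setminus\{v\}})=\pi(\cdot_v|X_W)$ almost surely.
\end{definition}

As in \citet{lcf} and \citet{ls}, we assume the \emph{Markov intersection property}: in each window, the intersection of two Markov neighborhoods of a vertex is again one. It is weaker than positivity. Each $v\in V_d$ then has a smallest Markov neighborhood $G_d^*(v)$, and the others are its supersets. In particular, $w\notin G_d^*(v)$ if and only if $X_v$ and $X_w$ are conditionally independent given the remaining coordinates of $V_d$. This relation is symmetric, so the sets $G_d^*(v)$ are the neighborhoods of a simple undirected graph $G_d^*$ on $V_d$.

We measure the strength of the edges with the squared Hellinger distance $H^2(p,q)=\sum_{a\in A}(\sqrt{p(a)}-\sqrt{q(a)})^2$.

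\begin{definition}[Separation]\label{sep}
For $v\in V_d$ let
\[
\alpha_d(v)=\min\bigl\{\E\,H^2\bigl(\pi(\cdot_v|X_{G_d^*(v)}),\pi(\cdot_v|X_W)\bigr)\colon W\subset V_d\setminus\{v\},\ W\not\supset G_d^*(v)\bigr\},
\]
with $\alpha_d(v)=\infty$ if $v$ is isolated.
\end{definition}

This is the Hellinger counterpart of the Kullback--Leibler separation used in the two papers just cited. If $v$ is not isolated, then $0<\alpha_d(v)\le2$, because no set $W$ in the minimum is a Markov neighborhood.

\begin{remark}
The separation need not decrease with $d$. Suppose that all single-site conditional probabilities are at least $p>0$. Suppose also that for each $w\in G_d^*(v)$ there are two configurations of $G_d^*(v)$, differing only at $w$, for which the conditional laws of $X_v$ satisfy $H^2\ge h_0$. Then $\alpha_d(v)\ge p^{|G_d^*(v)|}h_0/2$. To see this, take $w\in G_d^*(v)\setminus W$, condition on $X_{V_d\setminus\{v,w\}}$, which fixes $\pi(\cdot_v|X_W)$, and use the triangle inequality for $H$.
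\end{remark}

\section{Vector-valued processes that mix at one lag}

Let $\{X^{(i)}\colon i\in\mathbb Z\}$ be a stationary process in which each $X^{(i)}$ has law $\pi$. Superscripts refer to time and subscripts to vertices. For finite $U\subset V$ and $\ell\ge1$ let
\[
\psi_U(\ell)=\sup\Bigl|\frac{\P(E\cap E')}{\P(E)\P(E')}-1\Bigr|,
\]
where $E\in\sigma(X_U^{(i)}\colon i\le0)$ and $E'\in\sigma(X_U^{(i)}\colon i\ge\ell)$ have positive probability. This is the $\psi$-mixing coefficient of the coordinates in $U$; see \citet{bradley}. For finite $V$, the condition of \citet{ls} is stated for cylinders, and by a monotone class argument it amounts to $\psi_V(\ell)\le\psi(\ell)$. Define
\begin{equation}\label{kappa}
\kappa(U)=\min\Bigl\{\ell\Bigl(\frac{1+\psi_U(\ell)}{1-\psi_U(\ell)}\Bigr)^2\colon \ell\ge1,\ \psi_U(\ell)<1\Bigr\},
\end{equation}
with $\min\emptyset=\infty$, and
\[
\kappa_{n,d}=\max\{\kappa(U)\colon U\subset V_d,\ |U|\le1+2\log_2n\}.
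\]
These numbers are at least $1$, and they equal $1$ for independent observations. If the whole process has coefficient $\psi(\ell)<1$ at some lag, then
\begin{equation}\label{global}
\kappa_{n,d}\le\ell\Bigl(\frac{1+\psi(\ell)}{1-\psi(\ell)}\Bigr)^2\qquad\text{for all }n\text{ and }d.
\end{equation}
Using only small sets $U$ covers further processes. Suppose, for example, that each coordinate is a function of a bounded number of chains, taken from a family of independent copies of a stationary irreducible aperiodic finite Markov chain. Then $\psi_U(\ell)\le(1+C\rho^\ell)^{C|U|}-1$ for some $C$ and some $\rho<1$. Hence $\kappa_{n,d}=O(\log\log n)$ uniformly in $d$.

Everything that follows rests on the next inequality.

\begin{proposition}\label{ville}
Suppose that $\kappa(U)<\infty$, and let $f\colon A^U\to\mathbb R$ satisfy $\E\,e^{f(X_U)}\le1$. Then for all $x\ge0$,
\[
\P\Bigl(\sum_{i=1}^nf(X_U^{(i)})\ge\kappa(U)\,x\ \text{ for some }n\ge1\Bigr)\le e^{1-x}.
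\]
\end{proposition}

Let $N(a_U)$ be the number of times $1\le i\le n$ with $X_U^{(i)}=a_U$, and put $\widehat\pi(a_U)=N(a_U)/n$. The quantity
\[
T_n(U)=\sum_{a_U\colon N(a_U)>0}N(a_U)\log\frac{\widehat\pi(a_U)}{\pi(a_U)}
\]
is $n$ times the Kullback--Leibler divergence between the empirical and true laws of $X_U$. It is non-negative and non-decreasing in $U$, and $T_n(\emptyset)=0$.

\begin{proposition}\label{kl}
For every $\eta>0$ there is a constant $b>0$, depending only on $\eta$, such that if $\kappa(U)<\infty$ and $x\ge0$, then
\[
\P\Bigl(T_n(U)>\kappa(U)\bigl[(1+\eta)(x+\log\log n)+b\,m^{|U|}\bigr]\ \text{ for some }n\ge3\Bigr)\le e^{-x}.
\]
\end{proposition}

For independent observations and a fixed $n$, a bound of this form is due to \citet{agrawal}. Two features matter below. The bound does not depend on $\pi$, and the number of configurations is added to $x$ rather than multiplied by it.

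\section{The graph estimator and its consistency in growing dimension}

For a simple undirected graph $G$ on $V_d$, the maximum pseudo-likelihood is
\[
\widehat L(G)=\prod_{i=1}^n\prod_{v\in V_d}\widehat\pi\bigl(X_v^{(i)}\big|X^{(i)}_{G(v)}\bigr),
\qquad\widehat\pi(a_v|a_W)=\frac{N(a_{W\cup\{v\}})}{N(a_W)}.
\]
The estimator of \citet{ls}, with penalty $\lambda$, is
\begin{equation}\label{est}
\widehat G_{n,d,\lambda}=\operatorname*{arg\,max}_G\Bigl\{\log\widehat L(G)-\lambda\sum_{v\in V_d}m^{|G(v)|}\Bigr\}.
\end{equation}
The maximum runs over all graphs on $V_d$, and ties are broken arbitrarily. Our main result is the following.

\begin{theorem}\label{main}
For every $\epsilon\in(0,1]$ there is a constant $K$, depending only on $\epsilon$, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\widehat G_{n,d,\lambda}=G_d^*$ simultaneously for all $n\ge3$, all windows $V_d$ and all real $\lambda$ such that
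\begin{equation}\label{pen}
\lambda\ge\kappa_{n,d}\Bigl(\frac{1+\epsilon}{m-1}\,\log\frac{d^2\log n}{\delta}+Km\Bigr)
\end{equation}
and
\begin{equation}\label{signal}
n\,\alpha_d(v)\ge4\lambda\,m^{|G_d^*(v)|}\qquad\text{for all }v\in V_d.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $d_n\ge2$ and $\lambda_n$ be deterministic sequences that satisfy \eqref{signal} for all large $n$. If
\begin{equation}\label{thr}
\liminf_{n\to\infty}\frac{(m-1)\,\lambda_n}{\kappa_{n,d_n}\,(2\log d_n+\log\log n)}>1,
\end{equation}
then, almost surely, $\widehat G_{n,d_n,\lambda_n}=G^*_{d_n}$ for all large $n$.
\end{corollary}

Suppose that $\psi(\ell)<1$ at some lag, and let $\kappa$ be the right-hand side of \eqref{global}. The corollary then has the following special cases.
\begin{itemize}
\item If $d$ is fixed, every $\lambda_n=o(n)$ with $\liminf\lambda_n/\log\log n>\kappa/(m-1)$ is strongly consistent. This contains Theorem~4 of \citet{ls} and removes its rate assumption.
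\item Subject to \eqref{signal}, the penalty $c\log n$ is strongly consistent for $d_n\le n^\beta$ when $c>2\beta\kappa/(m-1)$. If $d_n=n^{o(1)}$, every $c>0$ works.
\item If the true degrees are bounded and the separations are bounded below, every sequence with $\log d_n=o(n)$ is allowed. The penalty uses neither bound.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{main}]
The criterion in \eqref{est} equals $\sum_vQ(v,G(v))$, where
\[
Q(v,W)=\sum_{i=1}^n\log\widehat\pi(X_v^{(i)}|X_W^{(i)})-\lambda m^{|W|}.
\]
We construct an event of probability at least $1-\delta$ on which, under \eqref{pen} and \eqref{signal}, each $G_d^*(v)$ is the unique maximizer of $Q(v,\cdot)$ among the subsets of $V_d\setminus\{v\}$. On this event $G_d^*$ is the unique maximizer in \eqref{est}.

Define $\eta>0$ by $(1+\eta)^2=1+\epsilon$, and let $b$ be the constant of Proposition~\ref{kl}. For a finite set $U$ of positive integers put $\gamma(U)=(1+\eta)\sum_{u\in U}\log u$. Then
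\[
Z=\sum_Ue^{-\gamma(U)}=\prod_{u\ge1}(1+u^{-1-\eta})<\infty.
\]
Set $b_1=b+1+3\log(2Z)$ and $K=3b_1$.

Apply Proposition~\ref{kl} to every $U$ with $\kappa(U)<\infty$, taking $x=\gamma(U)+\log(2Z/\delta)$. Outside an event of probability at most $\delta/2$, for all $n\ge3$, all $d$ and all such $U\subset V_d$,
\begin{equation}\label{E1}
T_n(U)\le\kappa(U)\Bigl[(1+\epsilon)\max\Bigl\{1,\frac{|U|}2\Bigr\}\log\frac{d^2\log n}\delta+b_1m^{|U|}\Bigr].
\end{equation}

Next, for a vertex $v$ and finite sets $W,W'$ not containing it, let
\[
R_{v,W,W'}(a)=\frac{\pi(a_v|a_W)}{\pi(a_v|a_{W'})}.
\]
This ratio $R$ depends only on the coordinates in $U=W\cup W'\cup\{v\}$. It is positive and finite when $\pi(a_U)>0$, and we set it equal to $1$ otherwise. Whenever $\kappa(U)<\infty$, apply Proposition~\ref{ville} with
\[
f=\tfrac12\log R-\log\E\sqrt{R(X)},\qquad x=1+\gamma(\{v\})+\gamma(W)+\gamma(W')+\log(2Z^3/\delta).
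\]
Outside an event of probability at most $\delta/2$, for all $n\ge3$, all $d$ and all such triples in $V_d$ with $W'\ne\emptyset$,
\begin{equation}\label{E2}
\sum_{i=1}^n\log R(X^{(i)})\le2n\log\E\sqrt{R(X)}
+\kappa(U)\,(|W|+|W'|+1)\Bigl[(1+\epsilon)\log\frac{d^2\log n}\delta+b_1\Bigr].
\end{equation}

From now on assume \eqref{E1} and \eqref{E2}. Fix $n,d,\lambda$ satisfying \eqref{pen}, and a vertex $v$ satisfying the inequality in \eqref{signal}. Write $W^*=G_d^*(v)$ and $w^*=|W^*|$. If $w^*\ge1$, then $\alpha_d(v)\le2$ and $\lambda\ge1$, so \eqref{signal} gives $w^*\le\log_2n$.

Let $W\ne W^*$ be a subset of $V_d\setminus\{v\}$ of size $w$, and suppose first that $w\le\log_2n$. Every set $U$ used below then has $\kappa(U)\le\kappa_{n,d}$. For $w\ge1$ we have $(w+1)/2\le m^{w-1}$ and $m^{w+1}\le2m\cdot m^{w-1}(m-1)$. Hence \eqref{E1} and \eqref{pen} give
\begin{equation}\label{Tbound}
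T_n(W\cup\{v\})<
\begin{cases}\lambda\,m^{w-1}(m-1),&w\ge1,\\ \lambda\,(m-1),&w=0.\end{cases}
\end{equation}
By the definition of $T_n$,
\[
\sum_{i=1}^n\log\widehat\pi(X_v^{(i)}|X_W^{(i)})=\sum_{i=1}^n\log\pi(X_v^{(i)}|X_W^{(i)})+T_n(W\cup\{v\})-T_n(W).
\]
Subtract the same identity for $W^*$, and use $T_n(W)\ge0$ and $T_n(W^*\cup\{v\})\ge T_n(W^*)$. With $R=R_{v,W,W^*}$ we obtain
\begin{equation}\label{diff}
Q(v,W)-Q(v,W^*)\le\sum_{i=1}^n\log R(X^{(i)})+T_n(W\cup\{v\})-\lambda(m^w-m^{w^*}).
\end{equation}

\medskip\noindent\emph{Case (a): $W\supsetneq W^*$ (overfitting).}
Here $W$ is a Markov neighborhood, so $R=1$ almost surely. Also $m^w-m^{w^*}\ge m^{w-1}(m-1)$. By \eqref{Tbound}, the right-hand side of \eqref{diff} is negative.

\medskip\noindent\emph{Case (b): $W\not\supset W^*$ (underfitting).}
Here $w^*\ge1$. Given $X_{V_d\setminus\{v\}}$, the law of $X_v$ is $\pi(\cdot_v|X_{W^*})$. Therefore
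\[
\E\sqrt{R(X)}=\E\sum_{a_v\in A}\sqrt{\pi(a_v|X_W)\,\pi(a_v|X_{W^*})}\le1-\frac{\alpha_d(v)}2 .
\]
By \eqref{E2} and \eqref{pen},
\[
\sum_{i=1}^n\log R(X^{(i)})\le-n\alpha_d(v)+\lambda(m-1)(w+w^*+1).
\]
For $w\ge1$, Bernoulli's inequality gives $m^{w-1}\ge1+(w-1)(m-1)$. Together with \eqref{Tbound}, this shows that
\[
\lambda(m-1)(w+1)+T_n(W\cup\{v\})-\lambda m^w<\lambda(2m-3),
\]
and the same bound follows directly from \eqref{Tbound} when $w=0$. Inserting these estimates in \eqref{diff},
\[
Q(v,W)-Q(v,W^*)<-n\alpha_d(v)+\lambda\bigl[2m+(m-1)w^*+m^{w^*}\bigr]\le-n\alpha_d(v)+4\lambda m^{w^*}\le0 .
\]

\medskip
It remains to treat $w>\log_2n$. Then $m^w\ge n+1$, and $\lambda>\log m$ by \eqref{pen}. Hence
\[
Q(v,W)\le-\lambda(n+1)<-n\log m-\lambda\le Q(v,\emptyset)\le Q(v,W^*).
\]
The last inequality is trivial if $W^*=\emptyset$, and otherwise it follows from Case~(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
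Choose $\epsilon\in(0,1]$ with $1+\epsilon$ below the limit inferior in \eqref{thr}. Since $2\log d_n+\log\log n\to\infty$, for each fixed $\delta$ condition \eqref{pen} holds for all large $n$. The conclusion therefore has probability at least $1-\delta$ for every $\delta\in(0,1)$.
\end{proof}

\begin{remark}[Infinite graphs]\label{infinite}
Unobserved vertices can create weak edges of $G_d^*$ at the boundary of the window, and \eqref{signal} may fail there. The argument for a vertex $v$, however, uses \eqref{signal} only at $v$. Suppose that $v$ has a finite Markov neighborhood $W^*$ in the infinite field, and that the expectation in Definition~\ref{sep}, with $W^*$ in place of $G_d^*(v)$, is bounded away from zero over all finite $W\not\supset W^*$. Let $d_n\to\infty$, and let $\lambda_n=o(n)$ satisfy \eqref{thr}. Then the maximizer of $Q(v,\cdot)$ equals $W^*$ eventually almost surely, whatever the separations of the other vertices. For $\lambda_n=c\log n$ this maximizer is the neighborhood estimator of \citet{lcf}.
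\end{remark}

We now show that little can be removed from \eqref{thr}. Recall that the coefficient $\phi(\ell)$ is the supremum of $|\P(E'\mid E)-\P(E')|$ over events $E$ of the process up to time $0$ and events $E'$ of the process from time $\ell$ on. In each part of the next theorem $\pi$ is a product measure. Thus $G_d^*$ has no edges and \eqref{signal} imposes nothing. We write $\widehat G_n=\widehat G_{n,d_n,\lambda_n}$, with $d_n$ and $\lambda_n$ deterministic.

\begin{theorem}\label{sharp}\leavevmode
\begin{enumerate}
\item[(i)] Let all the variables $X_v^{(i)}$ be independent and uniform on $A$, so that $\kappa_{n,d}=1$. If $d_n\ge2$, $\log d_n=o(n)$ and
\[
\limsup_{n\to\infty}\frac{(m-1)\,\lambda_n}{2\log d_n+\log\log n}<1,
\]
then almost surely $\widehat G_n\ne G^*_{d_n}$ for infinitely many $n$.
\item[(ii)] Let $m=2$ and $d_n=2$. For every $\ell$ there is a stationary process with $\psi(\ell)=0$ such that, if $\lambda_n\le(\ell/2)\log\log n$ for large $n$, then almost surely $\widehat G_n\ne G_2^*$ for infinitely many $n$.
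\item[(iii)] Let $m=2$ and $d_n=n$. There is a stationary Markov chain on $A^{\mathbb N}$ with $\phi(\ell)\le2^{-\ell}$ such that $\P(\widehat G_n=G_n^*)\to0$ whenever $\lambda_n=o(\log^2n)$.
\end{enumerate}
\end{theorem}

In (ii), Corollary~\ref{cor} gives consistency for $\lambda_n=c\log\log n$ with any $c>\ell$, so its constant is within a factor $2$ of the best one. In (iii), no constant multiple of $2\log d_n+\log\log n$ is a sufficient penalty.

\begin{proof}
Let $J_n(u,v)$ be $n$ times the empirical mutual information of $X_u$ and $X_v$. Adding the edge $\{u,v\}$ to the empty graph raises $\log\widehat L$ by $2J_n(u,v)$ and the penalty by $2(m-1)\lambda_n$. So $\widehat G_n$ is not empty as soon as
\begin{equation}\label{edge}
J_n(u,v)>(m-1)\lambda_n\qquad\text{for some }u<v\le d_n.
\end{equation}

\medskip\noindent\emph{Part (i).}
Put $B_n=2\log d_n+\log\log n$, so that $B_n\to\infty$ and $B_n=o(n)$. Use \eqref{E1} with $\epsilon=1$ and let $\delta\downarrow0$. Almost surely, for all large $n$,
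\begin{equation}\label{apriori}
T_k(\{u,v\})\le3B_n\qquad\text{for all }3\le k\le n\text{ and }u<v\le d_n.
\end{equation}
Identify $A$ with $\mathbb Z/m\mathbb Z$. Fix $g\colon A\to\mathbb R$ with mean $0$ and variance $1$ under the uniform law, and let $S_k^{uv}=\sum_{i=1}^kg(X_u^{(i)}-X_v^{(i)})$.

Let $z(a_u,a_v)=m^2\widehat\pi(a_u,a_v)-1$. Let $z_u$ and $z_v$ be its projections, in $L^2$ of the uniform law, on the functions of $a_u$ and of $a_v$. Pinsker's inequality and \eqref{apriori} give $\|z\|_\infty=O(\sqrt{B_n/n})$. Expand $J_n(u,v)=T_n(\{u,v\})-T_n(\{u\})-T_n(\{v\})$ to second order in $z$. Uniformly in $u<v\le d_n$,
\begin{equation}\label{taylor}
J_n(u,v)=\frac n2\|z-z_u-z_v\|_2^2+O(n\|z\|_\infty^3)\ge\frac{(S_n^{uv})^2}{2n}-o(B_n).
\end{equation}
The inequality holds because $g(a_u-a_v)$ is a unit vector orthogonal to $z_u$ and $z_v$, and its inner product with $z$ is $S_n^{uv}/n$.

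Fix $\beta\in(0,1)$ and an integer $r\ge3$, and let $n_j=r^j$. Let $C_j$ count the pairs $u<v\le d_{n_j}$ for which
\[
S^{uv}_{n_j}-S^{uv}_{n_{j-1}}\ge\sqrt{2\beta(n_j-n_{j-1})B_{n_j}}.
\]
We use the moderate deviation principle \citep[Theorem~3.7.1]{dembo}. For sums $S_k$ of bounded i.i.d.\ variables with mean $0$ and variance $1$, it gives $\log\P(S_k\ge\sqrt{2kt_k})\sim-t_k$ if $t_k\to\infty$ and $t_k=o(k)$. For large $j$, each pair is therefore counted with probability at least $e^{-B_{n_j}}$, and $\E C_j\ge1/(4\log n_j)$.

The sequences $(X_u^{(i)}-X_v^{(i)})_i$, indexed by the pairs $u<v$, are pairwise independent. Hence $\operatorname{Var}C_j\le\E C_j$, and
\[
\P(C_j>0)\ge\frac{(\E C_j)^2}{\E C_j^2}\ge\frac{\E C_j}{1+\E C_j}\ge\frac1{1+4j\log r}.
\]
The $C_j$ are independent, so almost surely $C_j>0$ infinitely often. By \eqref{apriori} and Pinsker's inequality, $|S^{uv}_{n_{j-1}}|\le\|g\|_\infty\sqrt{6n_{j-1}B_{n_j}}$ for large $j$ and all $u<v\le d_{n_j}$. It follows that
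\[
\limsup_{n\to\infty}\max_{u<v\le d_n}\frac{S_n^{uv}}{\sqrt{2nB_n}}\ge\sqrt{\beta(1-1/r)}-\|g\|_\infty\sqrt{3/r}.
\]
Let $\beta\uparrow1$ and $r\to\infty$. Then \eqref{taylor} gives $\limsup_n\max_{u<v\le d_n}J_n(u,v)/B_n\ge1$, so \eqref{edge} holds infinitely often.

\medskip\noindent\emph{Part (ii).}
Take $A=\{-1,1\}$. Let $\xi_i$ be independent standard normal variables, and put $Y_i=\operatorname{sign}(\xi_i+\dots+\xi_{i+\ell-1})$. Let the $X_1^{(i)}$ be independent uniform signs, independent of the $\xi_i$, and put $X_2^{(i)}=X_1^{(i)}Y_i$. Then $\psi(\ell)=0$ and $\pi$ is uniform. By the arcsine formula for the signs of normal variables,
\[
\sigma^2:=\sum_{k\in\mathbb Z}\E Y_0Y_k=\sum_{|k|<\ell}\frac{\arcsin(1-|k|/\ell)}{\arcsin1}\ge\frac{\ell}{\arcsin 1}>\frac\ell2 .
\]
Writing bars for sample means, Pinsker's inequality gives $J_n(1,2)\ge\frac n2(\bar Y-\bar X_1\bar X_2)^2$. Each coordinate on its own is a sequence of independent uniform signs, so $\bar X_1\bar X_2=O(n^{-1}\log\log n)$ almost surely. The law of the iterated logarithm for bounded stationary sequences with finite range of dependence \citep{oodaira} gives $\limsup n\bar Y^2/(2\log\log n)=\sigma^2$. Hence \eqref{edge} holds infinitely often.

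\medskip\noindent\emph{Part (iii).}
Take $A=\{0,1\}$, and let $\pi$ be the product measure with $\P(X_v=1)=1/(v+1)$. At each step a fair coin decides whether the whole vector is kept or drawn afresh from $\pi$. This chain has $\phi(\ell)\le2^{-\ell}$. The coins cut $\{1,\dots,n\}$ into runs. Given the coins, the vectors carried by different runs are independent with law $\pi$.

Each of the following statements holds with probability tending to $1$. The maximal length of a run lies between $\frac12\log_2n$ and $3\log_2n$. The vector carried by the first longest run has at least two ones among the coordinates in $(n^{2/3},n]$, because the coordinates are independent and the expected number of such ones diverges. Let $u<v$ be the first two. Given the coins and this vector, the numbers $N_u,N_v$ of ones in the sample at $u$ and $v$ have mean at most $3\log_2n+n^{1/3}$. By Markov's inequality, both are at most $n^{2/5}$.

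On these events the pair $(1,1)$ occurs $N\ge\frac12\log_2n$ times at $(u,v)$, while $\mu=N_uN_v/n\le n^{-1/5}$. Now $J_n(u,v)$ is a sum of four non-negative terms, one for each pair of symbols, and the term of $(1,1)$ is $N\log(N/\mu)-N+\mu$. Therefore, for large $n$,
\[
J_n(u,v)\ge\tfrac12(\log_2n)\bigl(\tfrac15\log n-1\bigr),
\]
and \eqref{edge} holds with probability tending to $1$.
\end{proof}

\begin{remark}[Sample size]
Let $\alpha=\min_v\alpha_d(v)$. When $m$, $\kappa_{n,d}$ and the degrees are bounded, Theorem~\ref{main} asks for $n\alpha$ of order $\log d+\log\log n$ at a fixed confidence level. No estimator can avoid the term $\log d$, by the usual application of Fano's inequality \citep[compare][]{santhanam}. With $g$ as above and $0<\theta\|g\|_\infty\le1/2$, consider independent samples from one of the $\binom d2$ laws $m^{-d}(1+\theta g(a_u-a_v))$. Each has the single edge $\{u,v\}$, separation $\alpha\ge\theta^2/5$, and divergence at most $\theta^2$ from the uniform law. Every estimator therefore has average error probability at least $1-(5n\alpha+\log2)/\log\binom d2$.
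\end{remark}

\section*{Discussion}

The global criterion of \citet{ls} remains consistent on graphs that grow with the sample, with no restriction on the search and no mixing rate. Dependence in time enters the sufficient penalty through a single explicit factor. Since Theorem~\ref{main} is uniform in $n$, $d$ and $\lambda$, all three may be chosen from the data. For example, it covers a penalty selected by cross-validation within the range given by \eqref{pen} and \eqref{signal}.

Some questions remain. The threshold \eqref{thr} is exact in the worst case over $\pi$ for independent observations, but we do not claim that \eqref{kappa} is the best factor for dependent ones. The factor $m^{|G_d^*(v)|}$ in \eqref{signal} comes from the form of the penalty, and other estimators may depend less strongly on the degree. When \eqref{signal} fails at the boundary of the window, Remark~\ref{infinite} covers the vertex-by-vertex estimator but not the global one. Finally, stationarity is essential to the proof of Lemma~\ref{wh} below.

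\section*{Appendix}

We begin with an identity for stationary sequences. For independent variables the expectation in it splits into a product, and it becomes the classical Wiener--Hopf factorization \citep[Chapters~XII and~XVIII]{feller}. The proof is a mass transport argument on the horizontal visibility graph \citep{luque} of the partial sums.

Let $\{Y_i\colon i\in\mathbb Z\}$ be bounded, stationary and ergodic, with $\E Y_0<0$. Define $S_t$ for $t\in\mathbb Z$ by $S_0=0$ and $S_t-S_{t-1}=Y_t$, and let
\[
t^-=\max\{s<t\colon S_s\ge S_t\},\qquad t^+=\inf\{s>t\colon S_s>S_t\}.
\]
By the ergodic theorem $S_s\to+\infty$ as $s\to-\infty$, so $t^-$ is almost surely well defined. The time $t^+$ may be infinite. Put
\[
D_t^-=e^{S_t-S_{t^-}}\in(0,1],\qquad D_t^+=e^{S_{t^+}-S_t}\,\one\{t^+<\infty\}.
\]
The variable $D_t^+$ is bounded, since $S_{t^+}-S_t\le Y_{t^+}$.

\begin{lemma}\label{wh}
We have $\E\bigl[(1-D_0^-)(1-D_0^+)\bigr]=1-\E\,e^{Y_0}$.
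\end{lemma}

\begin{proof}
Say that $s$ is \emph{higher} than $t$ if $S_s>S_t$, or if $S_s=S_t$ and $s<t$. This is a total order on $\mathbb Z$, and $t^-$ and $t^+$ are the nearest higher times to the left and to the right of $t$. Call a pair $s<u$ an \emph{arc} if both $s$ and $u$ are higher than every time strictly between them. Let $\omega(s,u)=e^{S_u-S_s}$ if $(s,u)$ is an arc, and $\omega(s,u)=0$ otherwise.

Suppose that a rule, commuting with the time shift, assigns to each arc $(s,u)$ an anchor in $\{s,\dots,u\}$. By stationarity, the expected total weight of the arcs anchored at $0$ is
\begin{equation}\label{transport}
\sum_{k\ge1}\sum_{j=0}^k\E\bigl[\omega(0,k)\,\one\{(0,k)\text{ is anchored at }j\}\bigr]=\sum_{k\ge1}\E\,\omega(0,k).
\end{equation}
This does not depend on the rule. We compare two rules.

First, anchor each arc at its lower endpoint. The arcs anchored at $t$ are $(t^-,t)$ and, if $t^+<\infty$, $(t,t^+)$. So \eqref{transport} equals $\E D_0^-+\E D_0^+$.

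Second, anchor the arc $(t-1,t)$ at $t$, and anchor each longer arc at its highest interior time. The arcs anchored at $t$ are now $(t-1,t)$ and, if $t^+<\infty$, $(t^-,t^+)$. So \eqref{transport} also equals $\E\,e^{Y_0}+\E[D_0^-D_0^+]$. Equating the two values proves the lemma.
\end{proof}

\begin{lemma}\label{lagone}
Let $\{Y_i\colon i\in\mathbb Z\}$ be bounded and stationary with $\E\,e^{Y_0}\le1$, and let $\F_t=\sigma(Y_i\colon i\le t)$. Suppose that for some $\psi\in[0,1)$ and every bounded non-negative measurable function $F$ of $(Y_1,Y_2,\dots)$,
\begin{equation}\label{cond}
(1-\psi)\,\E F\le\E[F\mid\F_0]\le(1+\psi)\,\E F\qquad\text{almost surely.}
\end{equation}
Let $\theta=\bigl(\frac{1-\psi}{1+\psi}\bigr)^2$ and $S_n=Y_1+\dots+Y_n$. Then $\P(\theta\sup_{n\ge0}S_n>x)\le e^{-x}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
We may assume that $Y_0$ is not almost surely zero. Since $y<e^y-1$ for $y\ne0$, we then have $\E Y_0<0$. A shift-invariant event $E$ agrees, up to null sets, both with an event of $\F_0$ and with an event of $\sigma(Y_i\colon i\ge1)$. So \eqref{cond} gives $0=\P(E\cap E^c)\ge(1-\psi)\P(E)\P(E^c)$, and the sequence is ergodic. Thus Lemma~\ref{wh} applies.

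Write $\tau=0^+$ and $F=(e^{S_\tau}-1)\one\{\tau<\infty\}\ge0$, so that $1-D_0^+=\one\{\tau=\infty\}-F$. Since $\E\,e^{Y_0}\le1$, Lemma~\ref{wh} gives
\[
\E\bigl[(1-D_0^-)F\bigr]\le\E\bigl[(1-D_0^-)\one\{\tau=\infty\}\bigr].
\]
The factor $1-D_0^-$ is non-negative and $\F_0$-measurable. Its mean is positive, because $D_0^-=e^{Y_0}<1$ when $Y_0<0$. Both $F$ and $\tau$ are functions of $(Y_1,Y_2,\dots)$. Apply \eqref{cond} on each side and cancel $\E(1-D_0^-)$ to get
\[
(1-\psi)\,\E F\le(1+\psi)\,\P(\tau=\infty).
\]
As $\theta\le1$, convexity gives $e^{\theta y}-1\le\theta(e^y-1)$. Using \eqref{cond} twice more,
\[
\E\bigl[(e^{\theta S_\tau}-1)\one\{\tau<\infty\}\bigm|\F_0\bigr]\le\theta(1+\psi)\,\E F\le(1-\psi)\,\P(\tau=\infty)\le\P(\tau=\infty\mid\F_0).
\]
Rearranging and using stationarity, we obtain for every $t$
\begin{equation}\label{super}
\E\bigl[e^{\theta(S_{t^+}-S_t)}\one\{t^+<\infty\}\bigm|\F_t\bigr]\le1.
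\end{equation}

Define the record times by $\tau_0=0$ and $\tau_{k+1}=(\tau_k)^+$, with $\infty^+=\infty$. They are stopping times. Applying \eqref{super} on each event $\{\tau_k=t\}$ shows that $e^{\theta S_{\tau_k}}\one\{\tau_k<\infty\}$, $k\ge0$, is a non-negative supermartingale for the filtration $(\F_{\tau_k})$, started at $1$. Its supremum is $\exp(\theta\sup_{n\ge0}S_n)$. The maximal inequality for non-negative supermartingales finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ville}]
We may assume $x\ge1$. Let $\ell$ attain the minimum in \eqref{kappa}. For $j=1,\dots,\ell$, the sequence $\{f(X_U^{(j+(k-1)\ell)})\colon k\in\mathbb Z\}$ satisfies the hypotheses of Lemma~\ref{lagone} with $\psi=\psi_U(\ell)$, and then $\theta=\ell/\kappa(U)$. Let $M_j$ be $\theta$ times the supremum of its partial sums, so that $\P(M_j>y)\le e^{-y}$ for $y\ge0$. Splitting the times according to their residue modulo $\ell$ gives
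\[
\frac1{\kappa(U)}\sup_n\sum_{i=1}^nf(X_U^{(i)})\le\overline M:=\frac1\ell\sum_{j=1}^\ell M_j .
\]
By Markov's inequality and convexity,
\[
\P(\overline M\ge x)\le\E(\overline M-x+1)_+\le\max_j\E(M_j-x+1)_+\le\int_{x-1}^\infty e^{-y}\,dy=e^{1-x}.\qedhere
\]
\end{proof}

The last proof follows the minimum description length idea of comparing the maximum likelihood with a weighted countable family of likelihoods \citep{barron}.

\begin{proof}[Proof of Proposition~\ref{kl}]
Write $\kappa=\kappa(U)$. Let $a$ range over the configurations of $U$ with $p_a=\pi(a)>0$, and let $M\le m^{|U|}$ be their number. Almost surely no other configuration is observed. With $y_a=N(a)/(np_a)$ and $h(y)=y\log y-y+1$,
\[
T_n(U)=\sum_anp_a\,h(y_a).
\]
The inequality $\log y\ge1-1/y$ gives, for $y\ge0$ and $s>\sqrt y$,
\begin{equation}\label{elem}
h(y)\ge(\sqrt y-1)^2,\qquad
h(y)-(2y\log s-s^2+1)\le(s-\sqrt y)^2\Bigl(1+\frac{2\sqrt y}s\Bigr)\le3(s-\sqrt y)^2 .
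\end{equation}

Consider the pairs $(k,j)$, with $k\ge1$ and $j\in\mathbb Z^M$, for which all the numbers
\[
s_a=1+j_a\sqrt{\kappa/(2^kp_a)}
\]
are positive. For such a pair put $q=\sum_ap_as_a^2$ and $f_{k,j}(a)=2\log s_a-q+1$. Then $\E\,e^{f_{k,j}(X_U)}=qe^{1-q}\le1$.

Choose $\nu\in(0,1/4)$ with $(1+\nu)/(1-4\nu)\le1+\eta$. Let $c_1=\sum_{k\ge1}k^{-1-\nu}$ and $c_2=\sum_{i\in\mathbb Z}e^{-\nu i^2}$. By Proposition~\ref{ville} and a union bound, with probability at least $1-e^{-x}$ we have, for all $n$ and all pairs $(k,j)$,
\begin{equation}\label{net}
\frac1\kappa\sum_{i=1}^nf_{k,j}(X_U^{(i)})\le x+1+(1+\nu)\log k+\nu\sum_aj_a^2+\log c_1+M\log c_2 .
\end{equation}

Given $n\ge3$, take $k=\lceil\log_2n\rceil$, so that $n\le2^k<2n$ and $k\le3\log n$. Choose each $j_a$ so that
\[
\sqrt{y_a}<s_a\le\sqrt{y_a}+\sqrt{\kappa/(2^kp_a)} .
\]
The second inequality in \eqref{elem} gives
\[
\sum_{i=1}^nf_{k,j}(X_U^{(i)})=\sum_anp_a\,(2y_a\log s_a-s_a^2+1)\ge T_n(U)-3\kappa M .
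\]
Moreover $|j_a|\le1+|\sqrt{y_a}-1|\sqrt{2^kp_a/\kappa}$, so the first inequality in \eqref{elem} gives $\sum_aj_a^2\le2M+4T_n(U)/\kappa$. Substituting both bounds in \eqref{net},
\[
(1-4\nu)\frac{T_n(U)}\kappa\le x+(1+\nu)\log(3\log n)+1+\log c_1+M(3+2\nu+\log c_2).
\]
Dividing by $1-4\nu$ yields $T_n(U)\le\kappa[(1+\eta)(x+\log\log n)+bM]$ for all $n\ge3$, with $b$ depending only on $\eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agrawal(2020)]{agrawal}
Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory}, 66:6297--6302.

\bibitem[Barber and Drton(2015)]{barber}
Barber, R.~F. and Drton, M. (2015). High-dimensional Ising model selection with Bayesian information criteria. \emph{Electron. J. Stat.}, 9:567--607.

\bibitem[Barron and Cover(1991)]{barron}
Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37:1034--1054.

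\bibitem[Bradley(2005)]{bradley}
Bradley, R.~C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.}, 2:107--144.

\bibitem[Bresler et~al.(2018)]{bgs}
Bresler, G., Gamarnik, D., and Shah, D. (2018). Learning graphical models from the Glauber dynamics. \emph{IEEE Trans. Inform. Theory}, 64:4072--4080.

\bibitem[Bresler et~al.(2013)]{bms}
Bresler, G., Mossel, E., and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{SIAM J. Comput.}, 42:563--578.

\bibitem[Csisz\'ar and Talata(2006)]{csiszar}
Csisz\'ar, I. and Talata, Z. (2006). Consistent estimation of the basic neighborhood of Markov random fields. \emph{Ann. Statist.}, 34:123--145.

\bibitem[Dembo and Zeitouni(1998)]{dembo}
Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

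\bibitem[Feller(1971)]{feller}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Hamilton et~al.(2017)]{hamilton}
Hamilton, L., Koehler, F., and Moitra, A. (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. \emph{Adv. Neural Inf. Process. Syst.}, 30.

\bibitem[Hannan and Quinn(1979)]{hannan}
Hannan, E.~J. and Quinn, B.~G. (1979). The determination of the order of an autoregression. \emph{J. Roy. Statist. Soc. Ser. B}, 41:190--195.

\bibitem[Lauritzen(1996)]{lauritzen}
Lauritzen, S.~L. (1996). \emph{Graphical Models}. Oxford University Press.

\bibitem[Leonardi et~al.(2023)]{lcf}
Leonardi, F., Carvalho, R., and Frondana, I. (2023). Structure recovery for partially observed discrete Markov random fields on graphs under not necessarily positive distributions. \emph{Scand. J. Stat.}; arXiv:1911.12198.

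\bibitem[Leonardi and Severino(2023)]{ls}
Leonardi, F. and Severino, M.~T.~F. (2023). Model selection for Markov random fields on graphs under a mixing condition. arXiv:2311.01999.

\bibitem[Luque et~al.(2009)]{luque}
Luque, B., Lacasa, L., Ballesteros, F., and Luque, J. (2009). Horizontal visibility graphs: exact results for random time series. \emph{Phys. Rev. E}, 80:046103.

\bibitem[Oodaira and Yoshihara(1971)]{oodaira}
Oodaira, H. and Yoshihara, K. (1971). The law of the iterated logarithm for stationary processes satisfying mixing conditions. \emph{K\=odai Math. Sem. Rep.}, 23:311--334.

\bibitem[Pensar et~al.(2017)]{pensar}
Pensar, J., Nyman, H., Niiranen, J., and Corander, J. (2017). Marginal pseudo-likelihood learning of discrete Markov network structures. \emph{Bayesian Anal.}, 12:1195--1215.

\bibitem[Ravikumar et~al.(2010)]{ravikumar}
Ravikumar, P., Wainwright, M.~J., and Lafferty, J.~D. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Ann. Statist.}, 38:1287--1319.

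\bibitem[Samson(2000)]{samson}
Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.}, 28:416--461.

\bibitem[Santhanam and Wainwright(2012)]{santhanam}
Santhanam, N.~P. and Wainwright, M.~J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Trans. Inform. Theory}, 58:4117--4134.

\bibitem[Shen et~al.(2026)]{shen}
Shen, E., Wu, T., Majid, M., and Moitra, A. (2026). Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.

\bibitem[van Handel(2011)]{vanhandel}
van Handel, R. (2011). On the minimal penalty for Markov order estimation. \emph{Probab. Theory Related Fields}, 150:709--738.

\bibitem[Ville(1939)]{ville}
Ville, J. (1939). \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.

\end{thebibliography}
\end{document}
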